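# A Short Proof of Strong Convergence of the Regularized Tseng Method for Common Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Taiwo and Reich proposed a regularized Tseng method with self-adaptive step sizes for finding a common zero of finitely many operators $T_i+S_i$ in a real Hilbert space. Here $T_i$ is monotone and Lipschitz continuous, $S_i$ is maximal monotone, a common zero is assumed to exist, and the regularizing operator is strongly monotone and Lipschitz continuous. We give a short, self-contained proof of their strong convergence theorem, based on one recursive inequality and one weak limit. It uses no regularization path, no prior bound on the iterates, no case distinction and no maximality theorem for sums. The regularization parameters need only tend to zero and have a divergent sum, so the original slow variation condition is removed. An example shows that neither remaining condition can be dropped, and that the path used in the original proof may fail to exist when there are two inclusions.

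**Keywords:** common zero; Hilbert space; iterative regularization; strong convergence; Tseng algorithm

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Convex minimization, split feasibility and penalized regression all lead to inclusions for sums of monotone operators. Let $\mathcal H$ be a real Hilbert space, $S:\mathcal H\rightrightarrows\mathcal H$ a maximal monotone operator, and $T:\mathcal H\to\mathcal H$ a monotone Lipschitz continuous one. The basic problem is to

$$\text{find } u\in\mathcal H \text{ such that } 0\in (T+S)u. \tag{1}$$

Forward-backward splitting [1] needs an extra hypothesis, such as cocoercivity of $T$. Tseng [2] removed it by adding a second forward step,

$$y_n=(\mathrm{Id}+\lambda S)^{-1}(u_n-\lambda Tu_n),\qquad u_{n+1}=y_n-\lambda(Ty_n-Tu_n),$$

and obtained weak convergence. Strongly convergent variants can be found in [3–5].

Taiwo and Reich [6] treat $N$ such pairs $(T_i,S_i)$ and the problem

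$$\text{find } u\in\mathcal H \text{ such that } 0\in (T_i+S_i)u \quad\text{for all } i\in[N]:=\{1,\dots,N\}. \tag{2}$$

Their method (Algorithm 1 below) adds a term $\tau_n\mathcal F$ to the first forward step, with $\mathcal F$ strongly monotone and Lipschitz continuous. Their Theorem 1 asserts strong convergence to the solution of (2) selected by $\mathcal F$, provided that (2) is solvable, the perturbations in the step size rule are summable, $\tau_n\to0$, $\sum\tau_n=\infty$, and

$$|\tau_{n+1}-\tau_n|/\tau_n^2\to0. \tag{3}$$

There are two established ways to prove theorems of this kind. The first, followed in [5,6], tracks the zeros of the regularized operators. One shows that these zeros exist, stay bounded, move slowly and converge, and then uses (3) to keep the iterates close to them. Chen [7] has recently used tracking to obtain residual rates for related schemes. For $N\ge2$ there is an obstacle: the operators $T_i+S_i+\tau\mathcal F$ may have no common zero (Section 5). The argument of [6] therefore does not cover this case, although the theorem is true, as we shall see.

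The second way, associated with Maingé [8,9], compares the iterates directly with the expected limit. One first proves that they are bounded and that certain weak cluster points are solutions. One then argues separately according to whether the distance to the limit is eventually monotone, or invokes the lemma of Saejung and Yotkaew [10], which contains this dichotomy. For a variant of Tseng's method, this is carried out in [4, Section 3.2].

We prove the full theorem of [6], without (3), by a direct comparison that needs none of these preparations. Two choices make this possible.

* We keep two negative terms inside the error term of the recursion: the squared residual divided by the regularization weight, and part of the squared distance to the limit. Wherever the error term is positive, these terms force the iterate to be bounded and its residual to be small. The other indices need no attention.
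* We define the limit through an intersection of half-spaces that contains the solution set. Weak limits fall into this intersection by monotonicity alone. We show that the limit solves (2) only at the end, when strong convergence makes this immediate.

The remaining ingredients are known. The one-step estimate adapts Tseng's [2], the half-spaces go back to Minty [11], and the final product estimate is the usual proof of Xu's lemma [12]. Moving a scaled residual into the error term is also an existing device. We recall it from work on split fixed point problems such as [13], where it follows a separate proof of boundedness. Our contribution is the arrangement above and the resulting proof.

Section 2 lists the facts we use, and Section 3 contains the algorithm and the proof. Section 4 gives two applications, Section 5 an example, and Section 6 the conclusions.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Expanding the squares gives

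$$2\langle u-u',y-x\rangle=\|u-x\|^2-\|u'-x\|^2-\|u-y\|^2+\|u'-y\|^2. \tag{4}$$

**Definition 1.** An operator $S:\mathcal H\rightrightarrows\mathcal H$ is *monotone* if $\langle w-v,z-y\rangle\ge0$ whenever $w\in Sz$ and $v\in Sy$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $\mathcal F:\mathcal H\to\mathcal H$ is *$\gamma$-strongly monotone*, where $\gamma>0$, if $\langle\mathcal Fu-\mathcal Fv,u-v\rangle\ge\gamma\|u-v\|^2$ for all $u,v$.

Besides Banach's fixed point theorem, the convergence proof uses only the following textbook facts [14].

* Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
* The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $\langle u-P_Ku,x-P_Ku\rangle\le0$ for all $x\in K$.
* If $S$ is maximal monotone, then its graph is closed in norm, and $J_{\lambda S}:=(\mathrm{Id}+\lambda S)^{-1}$ is single-valued and everywhere defined for $\lambda>0$.

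The next lemma is classical; see, for example, [15].

**Lemma 1.** *Let $K\subset\mathcal H$ be nonempty, closed and convex, and let $\mathcal F$ be $\gamma$-strongly monotone and $L$-Lipschitz continuous. Then some $x^*\in K$ satisfies $\langle\mathcal Fx^*,x-x^*\rangle\ge0$ for all $x\in K$.*

**Proof.** Let $G:=\mathrm{Id}-(\gamma/L^2)\mathcal F$. Expanding the square gives $\|Gu-Gv\|^2\le(1-\gamma^2/L^2)\|u-v\|^2$. Hence $P_KG$ has a fixed point $x^*$, and the projection inequality at $u=Gx^*$ is the assertion. $\square$

## 3. Regularized Modified Forward-Backward Splitting Method

For $i\in[N]$, let $S_i:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, and let $T_i:\mathcal H\to\mathcal H$ be monotone and $L_i$-Lipschitz continuous. Assume that the solution set $\Omega$ of (2) is nonempty. Let $\mathcal F:\mathcal H\to\mathcal H$ be $\gamma$-strongly monotone and $L$-Lipschitz continuous. The aim is to find

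$$x^*\in\Omega\quad\text{such that}\quad\langle\mathcal Fx^*,x-x^*\rangle\ge0\quad\forall x\in\Omega. \tag{5}$$

There is at most one such point, since adding the inequalities for two of them, $x^*$ and $x'$, gives $\gamma\|x^*-x'\|^2\le0$.

**Assumption 1.**

(a) $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum_n\tau_n=\infty$.

(b) $\mu_n,\rho_n\ge0$, $\mu_n\to0$ and $\sum_n\rho_n<\infty$.

---

**Algorithm 1** (Taiwo and Reich [6])

**Initialization:** Choose $u_1\in\mathcal H$, $\mu\in(0,1)$ and $\lambda_1>0$. For $n=1,2,\dots$, perform the following steps.

**Step 1:** For each $i\in[N]$, set
$$y_n^i=J_{\lambda_nS_i}(u_n-\lambda_nT_iu_n-\lambda_n\tau_n\mathcal Fu_n).$$

**Step 2:** Choose $i_n$ maximizing $\|y_n^i-u_n\|$ over $i\in[N]$, and write $y_n:=y_n^{i_n}$.

**Step 3:** Set $u_{n+1}=y_n-\lambda_n(T_{i_n}y_n-T_{i_n}u_n)$ and
$$\lambda_{n+1}=\min\left\{\lambda_n+\rho_n,\ \frac{(\mu+\mu_n)\|y_n-u_n\|}{\|T_{i_n}y_n-T_{i_n}u_n\|}\right\},$$
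where the quotient is read as $+\infty$ if its denominator is zero.

---

**Remark 1.** Assumption 1(a) is condition (A1) of [6]. Their (A2) is (3), which we omit. Their (A3) asks that both $\{\mu_n\}$ and $\{\rho_n\}$ be summable. The signs of these two sequences are left implicit there; see Remark 3.

The step sizes are handled in the standard way; compare [16].

**Lemma 2.** *Under Assumption 1(b), $\{\lambda_n\}$ has a positive limit, and $\|u_{n+1}-y_n\|\le q_n\|y_n-u_n\|$ with $q_n\to\mu$.*

**Proof.** Since $\lambda_{n+1}\ge\min\{\lambda_n,\mu/\max_iL_i\}$, we have $\inf_n\lambda_n>0$. The sequence $\lambda_n-\sum_{k<n}\rho_k$ is nonincreasing and bounded below, so $\{\lambda_n\}$ converges. By Step 3, we may take $q_n=(\mu+\mu_n)\lambda_n/\lambda_{n+1}$. $\square$

We now define the candidate limit. The set

$$K:=\{x\in\mathcal H:\ \langle w,z-x\rangle\ge0\ \text{ whenever } i\in[N] \text{ and } w\in(T_i+S_i)z\}$$

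is closed and convex, because it is defined by continuous affine inequalities. It contains $\Omega$, because each $T_i+S_i$ is monotone. By Lemma 1, we can fix $x^*\in K$ with

$$\langle\mathcal Fx^*,x-x^*\rangle\ge0\quad\forall x\in K. \tag{6}$$

Put

$$r_n:=\|u_n-x^*\|,\qquad d_n:=\|y_n-u_n\|,\qquad a_n:=\lambda_n\tau_n,\qquad c:=(1-\mu^2)/3.$$

By Assumption 1(a) and Lemma 2, $a_n\to0$ and $\sum_na_n=\infty$. Step 1 says that

$$v_n^i:=\lambda_n^{-1}(u_n-y_n^i)+T_iy_n^i-T_iu_n-\tau_n\mathcal Fu_n\in(T_i+S_i)y_n^i. \tag{7}$$

By Step 2, for every $i\in[N]$,

$$\|y_n^i-u_n\|\le d_n,\qquad \|v_n^i\|\le(\lambda_n^{-1}+L_i)d_n+\tau_n\|\mathcal Fu_n\|. \tag{8}$$

**Lemma 3.** *Under Assumption 1, for all sufficiently large $n$,*

$$r_{n+1}^2+cd_n^2\le(1-\gamma a_n)r_n^2+a_nb_n, \tag{9}$$

*where*

$$b_n:=2\langle\mathcal Fx^*,x^*-y_n\rangle-\frac\gamma2r_n^2-\frac{c}{a_n}d_n^2.$$

**Proof.** Since $x^*\in K$, we have $\langle v_n^{i_n},y_n-x^*\rangle\ge0$. By Step 3, $\lambda_nv_n^{i_n}=u_n-u_{n+1}-a_n\mathcal Fu_n$. Hence (4) and Lemma 2 give

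$$2a_n\langle\mathcal Fu_n,y_n-x^*\rangle\le2\langle u_n-u_{n+1},y_n-x^*\rangle\le r_n^2-r_{n+1}^2-(1-q_n^2)d_n^2.$$

Writing $y_n-x^*=(u_n-x^*)+(y_n-u_n)$, we also have

$$2\langle\mathcal Fu_n-\mathcal Fx^*,y_n-x^*\rangle\ge2\gamma r_n^2-2Lr_nd_n\ge\frac{3\gamma}2r_n^2-\frac{2L^2}\gamma d_n^2.$$

Together, these yield

$$r_{n+1}^2+\Big(1-q_n^2-\frac{2L^2a_n}\gamma\Big)d_n^2\le\Big(1-\frac{3\gamma a_n}2\Big)r_n^2+2a_n\langle\mathcal Fx^*,x^*-y_n\rangle.$$

The coefficient of $d_n^2$ tends to $3c$. Once it exceeds $2c$, we obtain (9). $\square$

**Theorem 1.** *In the setting of this section and under Assumption 1, problem (5) has a unique solution, and the sequences $\{u_n\}$ and $\{y_n^i\}$, $i\in[N]$, generated by Algorithm 1 converge strongly to it.*

**Proof.** We consider only $n$ so large that (9) holds and $\gamma a_n\le c<1$.

We claim that $\limsup_nb_n\le0$. Otherwise, $b_n\ge\delta>0$ along a subsequence. Along it, the definition of $b_n$ gives

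$$\frac\gamma4(r_n+d_n)^2\le\frac\gamma2r_n^2+\frac c{a_n}d_n^2\le2\|\mathcal Fx^*\|(r_n+d_n).$$

Comparing the outer terms shows that $r_n+d_n$ is bounded. The middle term is then bounded too, so $d_n\to0$. Pass to a further subsequence with $u_n\rightharpoonup\bar u$. Along it, $y_n\rightharpoonup\bar u$, and by (8), $y_n^i\rightharpoonup\bar u$ and $v_n^i\to0$ for every $i$. If $w\in(T_i+S_i)z$, then (7) and monotonicity give

$$0\le\langle w-v_n^i,z-y_n^i\rangle\to\langle w,z-\bar u\rangle.$$

Thus $\bar u\in K$. By (6),

$$\delta\le b_n\le2\langle\mathcal Fx^*,x^*-y_n\rangle\to2\langle\mathcal Fx^*,x^*-\bar u\rangle\le0.$$

This contradiction proves the claim.

Now let $\varepsilon>0$, and choose $m$ such that $b_n\le\gamma\varepsilon$ for all $n\ge m$. By (9), for $n\ge m$,

$$r_{n+1}^2-\varepsilon\le(1-\gamma a_n)(r_n^2-\varepsilon)\le\dots\le(r_m^2-\varepsilon)\prod_{k=m}^n(1-\gamma a_k).$$

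The product tends to zero because $\sum_ka_k=\infty$. As $\varepsilon$ is arbitrary, $r_n\to0$. Then (9) and the claim give $d_n\to0$. Hence $u_n\to x^*$, and by (8), $y_n^i\to x^*$ and $v_n^i\to0$ for every $i$.

Finally, $v_n^i-T_iy_n^i\in S_iy_n^i$ and the graph of $S_i$ is closed, so $-T_ix^*\in S_ix^*$ for every $i$. Thus $x^*\in\Omega$. Since $\Omega\subset K$, (6) shows that $x^*$ solves (5). Uniqueness was noted after (5). $\square$

The other two problem classes of [6] are special cases.

**Corollary 1.** *Let $S$ be maximal monotone, let $T_1,\dots,T_N$ and $\mathcal F$ be as above, and let Assumption 1 hold.*

(i) *If $\Omega:=\bigcap_i(T_i+S)^{-1}(0)\ne\emptyset$, then Algorithm 1 with all $S_i=S$ converges strongly to the solution of (5).*

(ii) *Let $T:=\sum_i\omega_iT_i$, where $\omega_i>0$ and $\sum_i\omega_i=1$. If $\Omega:=(T+S)^{-1}(0)\ne\emptyset$, then Algorithm 1 for the single pair $(T,S)$ converges strongly to the solution of (5).*

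**Proof.** Apply Theorem 1, noting in (ii) that $T$ is monotone and Lipschitz continuous. $\square$

**Remark 2.** Table 1 compares this proof with the two routes described in the Introduction. The two-case proof cited there concerns a different strongly convergent variant of Tseng's method, for variational inequalities.

**Table 1.** Ingredients of the three arguments.

| Ingredient | Tracking [6] | Two cases [4] | This paper |
|---|---|---|---|
| Existence, drift and limit of regularized solutions | yes | no | no |
| Separate boundedness result | for the path | for the iterates | no |
| Proof that weak cluster points solve the problem | yes | yes | only membership in $K$ |
| Maingé's construction or the Saejung–Yotkaew lemma | yes | yes | no |
| Condition (3) | yes | no | no |

**Remark 3.** The signs in Assumption 1(b) serve only to ensure that $\inf_n\lambda_n>0$, a property also asserted in [6, Lemma 5]. Suppose instead that the sequences have arbitrary signs, $\mu_n\to0$, $\sum_n\rho_n$ converges and $\inf_n\lambda_n>0$. Then Lemma 2 holds for large $n$, and Theorem 1 follows with the same proof.

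Some such restriction is needed. Take $\mathcal H=\mathbb R$, $N=1$, $T_1=S_1=0$, $\mathcal F=\mathrm{Id}$, $u_1=1$, $\lambda_1=1/2$ and $\rho_n=-2^{-n-1}$. Then $u_{n+1}=(1-2^{-n}\tau_n)u_n$ has a positive limit, whereas $x^*=0$.

## 4. Applications

In both applications, Assumption 1 is in force and $\mathcal F=\mathrm{Id}$, so that (5) selects the point of $\Omega$ of least norm. The choice $\tau_n=1/(n+1)$, which violates (3), is now allowed. The standard facts from convex analysis used below can be found in [14].

### 4.1. Split Feasibility Problems

For $i\in[N]$, let $B_i$ be a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal H_i$. Let $C_i\subset\mathcal H$ and $Q_i\subset\mathcal H_i$ be nonempty, closed and convex. Put

$$\Gamma:=\{u\in\mathcal H:\ u\in C_i\text{ and }B_iu\in Q_i\text{ for all }i\in[N]\}.$$

**Corollary 2.** *If $\Gamma\neq\emptyset$, then Algorithm 1 with $T_i=B_i^*(\mathrm{Id}-P_{Q_i})B_i$ and $J_{\lambda_nS_i}=P_{C_i}$ converges strongly to the point of $\Gamma$ of least norm.*

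**Proof.** The normal cone operator $S_i$ of $C_i$ is maximal monotone and has resolvent $P_{C_i}$. The mapping $T_i$ is the Lipschitz continuous gradient of the convex function $f_i(u)=\frac12\operatorname{dist}(B_iu,Q_i)^2$. The zeros of $T_i+S_i$ are therefore the minimizers of $f_i$ over $C_i$. The minimum is zero because $\Gamma\ne\emptyset$. Hence $\Omega=\Gamma$, and Theorem 1 applies. $\square$

### 4.2. Elastic Net Penalty Problem

For $A\in\mathbb R^{m\times p}$, $y\in\mathbb R^m$, $\sigma_1>0$ and $\sigma_2\ge0$, consider the elastic net problem [17]

$$\min_{u\in\mathbb R^p}\ \tfrac12\|Au-y\|_2^2+\sigma_1\|u\|_1+\sigma_2\|u\|_2^2. \tag{10}$$

**Corollary 3.** *Algorithm 1 with $N=1$, $T_1u=A^\top(Au-y)+2\sigma_2u$ and $S_1=\sigma_1\partial\|\cdot\|_1$ converges to the minimizer of (10) of least Euclidean norm.*

**Proof.** The objective is continuous, convex and coercive. Its minimizers therefore exist, and they are the zeros of $T_1+S_1$. Since $T_1$ is monotone and Lipschitz continuous and $S_1$ is maximal monotone, Theorem 1 applies. $\square$

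## 5. An Explicit Example

**Example 1.** Let $\mathcal H=\mathbb R^2$, $N=2$, $S_1=S_2=0$, and

$$T_1(s,t)=(s,0),\qquad T_2(s,t)=(2s,0),\qquad \mathcal F(s,t)=(s-1,t).$$

The hypotheses of Section 3 on the operators hold, with $\Omega=\{0\}\times\mathbb R$ and $x^*=(0,0)$.

*The regularization path does not exist.* For $\tau>0$, the only zero of $T_i+S_i+\tau\mathcal F$ is $(\tau/(i+\tau),0)$. These points differ for $i=1$ and $i=2$. Thus the regularized common problem [6, (22)] has no solution for any $\tau>0$. Such a solution is used in [6, (27)], on which Lemma 6 and the proof of Theorem 1 in that paper rest.

*Assumption 1(a) is sharp.* Take $\lambda_1=1/4$, $\mu=1/2$ and $\mu_n=\rho_n=0$, so that $\lambda_n=1/4$ for all $n$. Let $\{\tau_n\}\subset(0,1)$ be arbitrary, and write $u_n=(s_n,t_n)$, with $t_1\ne0$. Algorithm 1 becomes

$$s_{n+1}=s_n+\frac{4-i_n}{16}\big(\tau_n(1-s_n)-i_ns_n\big),\qquad t_{n+1}=\Big(1-\frac{\tau_n}4\Big)t_n.$$

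If $s_n\to0$, the first relation forces $\tau_n\to0$. If $t_n\to0$, the second forces $\sum_n\tau_n=\infty$. Together with Theorem 1, this shows that here $u_n\to x^*$ if and only if Assumption 1(a) holds.

## 6. Conclusions

The strong convergence theorem of Taiwo and Reich follows from inequality (9) and one weak limit, taken only along indices where the error term is positive. The proof covers any finite family of inclusions with a common solution under the hypotheses of Section 3, including families for which no regularization path exists. It also shows that the slow variation condition is unnecessary. By Example 1, the two remaining conditions on the regularization parameters cannot be weakened in general. The argument is qualitative and gives no rate of convergence.
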